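# Weighted Banzhaf Values Remain the Most Robust Semi-values beyond Kronecker Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Data values are computed from noisy utility functions, so it matters which semi-value passes on the least noise. Li and Yu (2023) proved that a weighted Banzhaf value minimizes the worst-case entropy when the noise covariance is a Kronecker power of one $2\times2$ matrix. We show that this product structure is unnecessary. Consider any mixture of nonnegatively correlated Kronecker noises, plus uncorrelated noise whose variance is log-convex in the subset size. Under such noise, every semi-value is dominated in the Loewner order by the weighted Banzhaf value with the same mean inclusion probability. The dominating value does not depend on the noise. The domination also holds on an open set of $2^n\times2^n$ covariance matrices, and it extends to a wider class for centered values, which determine rankings. Assuming only that the effects of swapping two data are nonnegatively correlated, we then prove that the best weighted Banzhaf value is within a factor $(1+o(1))\sqrt{\pi n}/2$ of the best semi-value in centered variance. We determine this worst-case factor up to an additive $3/2$. Finally, we remove the remaining restrictions in the Kronecker case.

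## 1 Introduction

Data valuation scores each training datum by its effect on a utility function, usually the performance of a model trained on a subset of the data. The common scores are semi-values: the Shapley value (Ghorbani and Zou 2019), the Beta Shapley values (Kwon and Zou 2022) and the Banzhaf value (Wang and Jia 2023). Because training is random, the scores and the resulting rankings change from run to run.

Wang and Jia (2023) showed that the Banzhaf value best tolerates worst-case perturbations of the utility. Li and Yu (2023) showed that the answer depends on the structure of the noise. When the covariance is $\Sigma^{\otimes n}$, subject to an inequality on $\Sigma\in\mathbb R^{2\times2}$, they identified a weighted Banzhaf value as the most robust semi-value. This model has three parameters. It forces the variance to be exponential in the subset size, and the correlation to be exponential in the Hamming distance. It is also not closed under adding independent noises. Li and Yu list its narrowness as a limitation, although weighted Banzhaf values do well in their experiments outside the model.

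We ask how far the optimality of weighted Banzhaf values extends. Our contributions are the following.

1. We prove that the most robust semi-value is still a weighted Banzhaf value for a convex cone of noises that allows power-law variances and correlations. The comparison holds in the Loewner order, and on an open set of covariance matrices (Theorem 1).
2. Under a sign condition alone, with no symmetry or product structure, we determine how much the best weighted Banzhaf value can lose to the best semi-value. The answer is about $\sqrt{\pi n}/2$ in centered variance (Theorem 2).
3. For Kronecker noise, we drop the inequality on $\Sigma$ and obtain uniqueness from $n=3$. We also allow a different factor for each datum and nonlinear competitors (Theorem 3).
4. We give exact examples showing what fails without our hypotheses (Section 4).

## 2 Background

### 2.1 Notations

Fix $n\ge2$ and put $N=n-2$. A stochastic utility function is a square-integrable random map $v:2^{[n]}\to\mathbb R$. Its covariance matrix is $\mathbf D(S,T)=\operatorname{Cov}(v(S),v(T))$. We call $\mathbf D$ *exchangeable* if it is invariant under relabeling the data. We write $\succeq$ for the Loewner order, $\mathbf 1_S$ for an indicator vector, and $\Pi=\mathbf I-\frac1n\mathbf 1\mathbf 1^\top$. The set of Borel probability distributions on $[0,1]$ is $\mathcal P$. By convention $0^0=1$.

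### 2.2 Semi-values

Let $\bar v(\mathbf x)=\sum_Sv(S)\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i)$ be the multilinear extension of $v$ (Owen 1972). The $t$-weighted Banzhaf value and the semi-value of $P\in\mathcal P$ (Dubey et al. 1981) are

$$\phi^t=\nabla\bar v(t\mathbf 1),\qquad \phi^P=\int\phi^t\,\mathrm dP(t).\tag{1}$$

The uniform distribution gives the Shapley value, and $\delta_{1/2}$ gives the Banzhaf value.

For $R\subseteq[n]\setminus\{i,j\}$, define the *swap effect* $\Delta_{ij}(R)=v(R\cup i)-v(R\cup j)$. Subtracting two partial derivatives in Eq. (1) gives a standard identity, also used by Wang and Jia (2023):

$$\phi_i^P-\phi_j^P=\sum_Rq_{|R|}(P)\,\Delta_{ij}(R),\qquad q_r(P)=\int b_r\,\mathrm dP,\quad b_r(t)=t^r(1-t)^{N-r}.\tag{2}$$

### 2.3 Robustness for Data Valuation

Li and Yu (2023) measure robustness by the largest differential entropy of $\phi^P$ over all $v$ with covariance $\mathbf D$. Gaussian noise attains this maximum, so the most robust semi-value solves

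$$\min_{P\in\mathcal P}\ \det\operatorname{Cov}(\phi^P).\tag{3}$$

**Proposition 1** (Li and Yu 2023, Theorem 1). *Let $\Sigma\succ0$ satisfy $\sigma_{12}<\min(\sigma_{11},\sigma_{22})$. Let $\mathbf D=\Sigma^{\otimes n}$, that is, $\mathbf D(S,T)=\sigma_{11}^{n-|S\cup T|}\sigma_{12}^{|S\triangle T|}\sigma_{22}^{|S\cap T|}$. Then problem (3) is solved by the Dirac distribution at*

$$w^*(\Sigma)=\frac{\sigma_{11}-\sigma_{12}}{\sigma_{11}+\sigma_{22}-2\sigma_{12}},$$

*and the solution is unique for $n>3$.*

Rankings depend only on the *centered value* $\psi^P=\Pi\phi^P$. We therefore also consider

$$V(P)=\operatorname{tr}\operatorname{Cov}(\psi^P)=\frac1n\sum_{i<j}\operatorname{Var}(\phi_i^P-\phi_j^P),\qquad G(P)=\det\big(\operatorname{Cov}(\psi^P)|_{\mathbf 1^\perp}\big)^{\frac1{n-1}}.\tag{4}$$

The worst-case entropy of $\psi^P$ on $\mathbf 1^\perp$ is $\frac{n-1}2\log(2\pi e\,G(P))$. For exchangeable noise, $\operatorname{Cov}(\psi^P)$ is a multiple of $\Pi$, so $V=(n-1)G$.

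Kwon and Zou (2022) studied how the variance of marginal contributions depends on the subset size. Later work treats sensitivity to the choice of utility (Diehl and Wilson 2025; Tamine et al. 2025) and the variance of the Shapley value on random data (Jia and Pei 2026). We know of no earlier extension of Proposition 1 beyond Kronecker noise.

## 3 Main Work

We first prove exact optimality, then approximate optimality under weaker hypotheses, and then return to Kronecker noise. Proofs are in the appendices.

### 3.1 Exact Robustness under Log-convex Noises

Throughout, $\mu=\int t\,\mathrm dP(t)$. Our aim is the inequality

$$\operatorname{Cov}(\phi^P)\succeq\operatorname{Cov}(\phi^\mu)+\operatorname{Cov}(\phi^P-\phi^\mu)\quad\text{for every }P\in\mathcal P.\tag{5}$$

Comparing a mixture with its component of equal mean is a classical idea (Molenaar and van Zwet 1966; Shaked 1980). Here the objective is matrix-valued and quadratic in $P$, but the comparison reduces to a condition that is linear in $\mathbf D$.

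Let $K(w,t)$ be the symmetric part of $\operatorname{Cov}(\phi^w,\phi^t)$. Define the matrix polynomial $\Gamma_{\mathbf D}$, which depends linearly on $\mathbf D$, by

$$K(w,t)=K(w,w)+(t-w)\,\partial_2K(w,w)+(t-w)^2\,\Gamma_{\mathbf D}(w,t).\tag{6}$$

**Proposition 2.** *For any covariance matrix $\mathbf D$, the following are equivalent:*

1. *$\operatorname{Cov}(\phi^P)\succeq\operatorname{Cov}(\phi^\mu)$ for every $P\in\mathcal P$;*
2. *Eq. (5) holds;*
3. *$\Gamma_{\mathbf D}\succeq0$ on $[0,1]^2$.*

*The same equivalence holds with $\psi$ in place of $\phi$ and $\Pi\Gamma_{\mathbf D}\Pi$ in place of $\Gamma_{\mathbf D}$.*

**Definition 1** (Log-convex noises). Let $\rho\in[0,1]$. Let $\gamma_0,\dots,\gamma_n>0$ be log-convex, meaning $\gamma_s^2\le\gamma_{s-1}\gamma_{s+1}$. Put

$$\mathbf D_{\gamma,\rho}(S,T)=\gamma_{|S|}\,\gamma_{|T|}\,\rho^{|S\triangle T|}.$$

Let $\mathcal L_n$ be the closed convex cone generated by these covariance matrices. Let $\mathcal M_n\subseteq\mathcal L_n$ be the closed convex cone generated by those for which $\gamma$ is geometric or $\rho=0$.

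**Remark 1.** Geometric $\gamma$ gives the Kronecker noises with $\sigma_{12}\ge0$, through $\gamma_s^2=\sigma_{11}^{n-s}\sigma_{22}^s$ and $\rho=\sigma_{12}/\sqrt{\sigma_{11}\sigma_{22}}$. Thus $\mathcal M_n$ contains all their sums and mixtures.

For example, let $\kappa(d)=\int_{[0,1]}\rho^d\,\mathrm d\nu(\rho)$ for a finite measure $\nu$. By Schoenberg (1938), this covers the Gaussian, Matérn and rational quadratic kernels on indicator vectors. Since a negative power is a mixture of exponentials, $\mathcal M_n$ contains

$$(c+|S|+|T|)^{-\alpha}\,\kappa(|S\triangle T|)+g_{|S|}\,\mathbb 1[S=T]$$

for all $c,\alpha>0$ and all positive log-convex $g$. The cone $\mathcal L_n$ contains $\gamma_{|S|}\gamma_{|T|}\kappa(|S\triangle T|)$ for every positive log-convex $\gamma$.

**Theorem 1.**

*(a) If $\mathbf D\in\mathcal M_n$, then Eq. (5) holds, and a weighted Banzhaf value solves problem (3). If also $\mathbf D\succ0$ and $n\ge3$, every solution is a Dirac distribution.*

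*(b) If $\mathbf D\in\mathcal L_n$, then Eq. (5) holds with $\psi$ in place of $\phi$. If also $\mathbf D\succ0$ and $n\ge4$, then $V$ and $G$ have a unique minimizer $\delta_w$. Its weight minimizes the strictly convex polynomial $w\mapsto V(\delta_w)$ on $[0,1]$.*

*(c) Let $n\ge4$. Let $\Sigma_1,\Sigma_2\succ0$ have nonnegative entries and $w^*(\Sigma_1)\ne w^*(\Sigma_2)$, and let $\mathbf D'\in\mathcal M_n$. Then the conclusions of (a) hold for every symmetric $2^n\times2^n$ matrix in some neighborhood of $\Sigma_1^{\otimes n}+\Sigma_2^{\otimes n}+\mathbf D'$.*

**Remark 2.** The weight $\mu$ does not depend on $\mathbf D$. For instance, the Banzhaf value dominates the Shapley value under every noise in $\mathcal M_n$. Hence weighted Banzhaf values remain optimal if the noise is only known to lie in a subset of $\mathcal M_n$ and the worst case is minimized. This holds for any Loewner-monotone criterion.

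**Remark 3.** Suppose $v$ is Gaussian with $\mathbf D\in\mathcal L_n$, and $\mathbb E\bar v$ has degree at most two. Then $\mathbb E\phi^t$ is affine in $t$, so $\mathbb E\phi^P=\mathbb E\phi^\mu$. By (b), $\phi^\mu$ reverses each pair with distinct expected values no more often than $\phi^P$ does.

### 3.2 Approximate Robustness under Positively Correlated Noises

We now drop all assumptions on the shape of the noise and keep only a sign condition.

**Assumption 1.** *$\operatorname{Cov}(\Delta_{ij}(R),\Delta_{ij}(R'))\ge0$ for all $i\ne j$ and all $R,R'\subseteq[n]\setminus\{i,j\}$.*

**Proposition 3.** *The covariance matrices satisfying Assumption 1 form a closed convex cone. It contains:*

1. *every diagonal covariance matrix;*
2. *the cone $\mathcal L_n$;*
3. *every Kronecker product of $n$ positive semi-definite $2\times2$ matrices with nonnegative entries;*
4. *the covariance of $v(S)=g_{|S|}((Z_i)_{i\in S})$, where the $Z_i$ are i.i.d. real variables and each $g_s$ is symmetric and nondecreasing.*

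**Theorem 2.** *Let $n\ge3$ and*

$$L_n=\frac{4^{n-2}}{2\binom{2n-4}{n-2}}=(1+o(1))\frac{\sqrt{\pi n}}2.$$

*(a) Under Assumption 1, $\min_wV(\delta_w)\le(L_n+\frac32)V(P)$ for every $P\in\mathcal P$.*

*(b) The same inequality holds for $G$ if $\mathbf D$ is diagonal, or if it is exchangeable and satisfies Assumption 1.*

*(c) For some diagonal exchangeable $\mathbf D\succ0$, the Beta$(\frac12,\frac12)$ distribution $P$ satisfies $\min_wV(\delta_w)=L_nV(P)$ and $\min_wG(\delta_w)=L_nG(P)$.*

**Remark 4.** The worst-case factor thus lies in $[L_n,L_n+\frac32]$, which is below $30$ for $n=1000$. In case (b), the excess entropy is at most $\frac14\log n+O(1)$ per dimension. A fixed semi-value can lose exponentially: for $\mathbf D=\mathbf I$, Eq. (2) shows that the Shapley value loses a factor of at least $2^{n-2}/(n-1)^2$ to the Banzhaf value.

### 3.3 Kronecker Noises Revisited

Call a Borel map $\chi$ from utility functions to $\mathbb R^n$ *covariant* if $\chi(v+u)=\chi(v)+(a_1,\dots,a_n)$ whenever $u(S)=a_0+\sum_{i\in S}a_i$. Every probabilistic value is covariant. So are some nonlinear values, such as the prenucleolus of $v-v(\emptyset)$.

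**Theorem 3.**

*(a) Let $\mathbf D=\Sigma^{\otimes n}$ with any $\Sigma\succ0$, and let $w^\circ$ be the point of $[0,1]$ nearest to $w^*(\Sigma)$. Then $\operatorname{Cov}(\phi^P)\succeq\operatorname{Cov}(\phi^{w^\circ})$ for every $P$. For $n\ge3$, the only solution of problem (3) is $\delta_{w^\circ}$.*

*(b) Let $\mathbf D$ be a Kronecker product with factor $\Sigma_i\succ0$ for datum $i$, and put $\mathbf w=(w^*(\Sigma_i))_{i\in[n]}$. Then $v\mapsto\nabla\bar v(\mathbf w)$ minimizes the worst-case entropy among all covariant maps. Among linear covariant maps, its covariance is least in the Loewner order.*

**Remark 5.** Part (a) contains Proposition 1 for $n\geq 2$; the case $n=1$ is trivial. The threshold $n\ge3$ is sharp, since for $n=2$ a semi-value depends only on $\mu$. Part (b) combines the diagonalization of Li and Yu (2023, Lemma 7) with the classical arguments for best linear and best equivariant estimators (Aitken 1936; Pitman 1939). When $\mathbf w\in[0,1]^n$, its minimizer is the asymmetric weighted Banzhaf value of Marichal and Mathonet (2011).

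## 4 Examples

The following exact computations test each hypothesis.

### 4.1 Log-convexity

Let $n=4$, and let the noise be uncorrelated with variance $g_s>0$ on sets of size $s$. By Eq. (2),

$$V(P)=3\,(g_1q_0^2+2g_2q_1^2+g_3q_2^2),\qquad q_0+2q_1+q_2=1.$$

Under this constraint alone, the unique minimizer is $q_r\propto1/g_{r+1}$. A distribution with these $q_r$ would have mean $q_1+q_2$ and variance $q_0q_2-q_1^2$. If $g_2^2>g_1g_3$, this variance is positive, and a mixture of $\delta_\mu$ and Bernoulli$(\mu)$ realizes it. No weighted Banzhaf value is then optimal.

If $g_2^2\le g_1g_3$, Theorem 1(b) applies after enlarging $g_0$ and $g_4$, which do not affect $V$. So in this family a weighted Banzhaf value minimizes $V$ *if and only if* $(g_1,g_2,g_3)$ is log-convex. Taking $(1,1+\varepsilon,1)$ shows that Eq. (5) fails arbitrarily near the Kronecker noise $\mathbf I$, in contrast with Theorem 1(c).

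The restriction to semi-values also matters. For $(g_1,g_2,g_3)=(2,1,2)$, the best semi-value has $V=9/8$. The probabilistic value with weights $(0,\frac16,\frac16,0)$ has $V=1$.

### 4.2 Sign Conditions

Let $n=5$ and $\mathbf D=\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)^{\otimes5}$. By Eq. (9) below, $V(P)/(4(1-\rho^2))$ tends to $\big(\int(1-2t)^3\mathrm dP\big)^2$ as $\rho\downarrow-1$. The limit is $0$ for $P=\frac19\delta_0+\frac89\delta_{3/4}$, but positive for $\delta_\mu=\delta_{2/3}$. Hence Eq. (5) can fail for negative $\rho$.

Without Assumption 1, no finite factor works in Theorem 2. Let $n\ge4$ and let $P$ be any non-Dirac distribution. Take independent standard Gaussian vectors $\xi_i=(\xi_{i,r})_{r=0}^N$ in the hyperplane orthogonal to $q(P)$. For $0<|S|<n$, set

$$v(S)=\tbinom N{|S|-1}^{-1}\sum_{i\in S}\xi_{i,|S|-1},$$

and set $v=0$ otherwise. For any $P'$, we have $\phi_i^{P'}-\phi_j^{P'}=\langle q(P'),\xi_i-\xi_j\rangle$. Since $\sum_r\binom Nrq_r=1$, it follows that $V(P')=0$ exactly when $q(P')=q(P)$. That equality forces $P'$ and $P$ to have the same variance. Hence $V(P)=0<\min_wV(\delta_w)$.

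### 4.3 Centering

Let $n=3$ and $v(S)=\gamma_{|S|}\xi$, with $\xi$ standard Gaussian and $\gamma=(4,1,2,4)$. This noise lies in $\mathcal L_3$. The Shapley value is $\mathbf 0$, while the Banzhaf value is $\frac\xi4\mathbf 1$. So Theorem 1(b) needs centering.

Theorem 2(b) needs it too. Let $n\ge3$, with uncorrelated noise of variance $0$ on $\emptyset$ and $[n]$ and variance $1$ elsewhere. The Shapley values have a deterministic sum, so their covariance is singular. Every $\phi^w$ has nonsingular covariance. Indeed $V(\delta_w)>0$, and $\sum_i\phi^w_i$ is random because the derivatives of $w(1-w)^{n-1}$ and $w^{n-1}(1-w)$ have no common zero.

## 5 Conclusion

The robustness of weighted Banzhaf values does not rest on a product structure. On a large cone of noises, replacing a semi-value's mixing distribution by its mean never increases the covariance. Under a sign condition alone, tuning one weight comes within a sharp factor of about $\sqrt{\pi n}/2$ of the best centered variance. Learning that weight from few training runs remains to be studied.

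## 6 Limitations

We ran no experiments and do not claim that the noise of any particular training algorithm satisfies our hypotheses. Theorems 1(b) and 2 concern centered values. Low variance does not imply a useful score, since the expected value generally changes with $P$ outside the setting of Remark 3.

## A Proofs for the Propositions

*Proof of Proposition 2.* Expand the covariance of $\phi^\mu+(\phi^P-\phi^\mu)$. The cross terms sum to $2\int(K(\mu,t)-K(\mu,\mu))\,\mathrm dP(t)$. The linear term of Eq. (6) integrates to zero, so

$$\operatorname{Cov}(\phi^P)=\operatorname{Cov}(\phi^\mu)+\operatorname{Cov}(\phi^P-\phi^\mu)+2\int(t-\mu)^2\,\Gamma_{\mathbf D}(\mu,t)\,\mathrm dP(t).\tag{7}$$

Thus 3 implies 2, and 2 implies 1.

Now assume 1, and take $P=(1-\varepsilon)\delta_w+\varepsilon\delta_t$ with $t\ne w$. The linear map $\phi^P-\phi^\mu$ has coefficients $O(\varepsilon)$. Eq. (7) therefore gives

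$$0\preceq2\varepsilon(t-w)^2\,\Gamma_{\mathbf D}(w,t)+O(\varepsilon^2).$$

This proves 3 for $t\ne w$, and continuity covers $t=w$. For the centered version, multiply Eq. (7) by $\Pi$ on both sides and argue in the same way. □

*Proof of Proposition 3.* Assumption 1 is a finite system of homogeneous linear inequalities in $\mathbf D$, so it defines a closed convex cone.

1. The covariance of two swap effects is zero for $R\ne R'$, and is a variance for $R=R'$.
2. For $\mathbf D_{\gamma,\rho}$, it equals $2(1-\rho^2)\gamma_{|R|+1}\gamma_{|R'|+1}\rho^{|R\triangle R'|}\ge0$.
3. It is a value of the quadratic form of $\Sigma_i\otimes\Sigma_j$, multiplied by entries of the other factors.
4. Each $\Delta_{ij}(R)$ has mean zero, by exchanging $Z_i$ and $Z_j$. It is nonnegative when $Z_i\ge Z_j$ and nonpositive otherwise. Hence $\Delta_{ij}(R)\Delta_{ij}(R')\ge0$ pointwise. □

## B Prerequisites and Proof for Theorem 1

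### B.1 Reduction to Two Scalar Kernels

For exchangeable $\mathbf D$, the matrix $K$ commutes with all permutation matrices. Hence $K=K_\perp\Pi+K_\parallel(\mathbf I-\Pi)$, and likewise $\Gamma_{\mathbf D}=\Gamma_\perp\Pi+\Gamma_\parallel(\mathbf I-\Pi)$. Since $\sum_i\phi_i^t=\frac{\mathrm d}{\mathrm dt}\bar v(t\mathbf 1)$,

$$K_\perp(w,t)=\tfrac12\operatorname{Cov}(\phi_1^w-\phi_2^w,\ \phi_1^t-\phi_2^t),\qquad K_\parallel(w,t)=\tfrac1n\,\partial_w\partial_t\,\mathbb E\,\mathbf D(S_w,T_t).\tag{8}$$

Here $S_w$ and $T_t$ are independent random sets, which include each datum independently with probability $w$ and $t$ respectively. Each of $\Gamma_\perp,\Gamma_\parallel$ is nonnegative exactly when its kernel, as a function of $t$, lies above its tangent at $t=w$ for every $w$.

### B.2 The Centered Kernel

We show that $K_\perp(w,t)$ is convex in $t$ for every $\mathbf D_{\gamma,\rho}$. This gives $\Gamma_\perp\ge0$.

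Let $\pi_t=\text{Bernoulli}(w)\otimes\text{Bernoulli}(t)$. For $z_l=(\alpha_l,\beta_l)\in\{0,1\}^2$, put

$$H(z_1,\dots,z_N)=\gamma_{1+\sum\alpha_l}\ \gamma_{1+\sum\beta_l}\prod_l\rho^{|\alpha_l-\beta_l|}.$$

By Eq. (2) and the proof of Proposition 3, $K_\perp(w,t)=(1-\rho^2)\langle H,\pi_t^{\otimes N}\rangle$. This is affine in $t$ if $N<2$. Otherwise, since $H$ is symmetric and $\pi_t$ is affine in $t$,

$$\partial_t^2K_\perp=(1-\rho^2)N(N-1)\,\big\langle H,\ \dot\pi\otimes\dot\pi\otimes\pi_t^{\otimes(N-2)}\big\rangle,\qquad\dot\pi=\partial_t\pi_t.$$

Fix $z_3,\dots,z_N$, and let $a=1+\sum_{l\ge3}\alpha_l$ and $b=1+\sum_{l\ge3}\beta_l$. As a $4\times4$ matrix indexed by $(z_1,z_2)$, $H$ is a nonnegative multiple of

$$\Lambda\left[\begin{pmatrix}\gamma_a&\gamma_{a+1}\\\gamma_{a+1}&\gamma_{a+2}\end{pmatrix}\otimes\begin{pmatrix}\gamma_b&\gamma_{b+1}\\\gamma_{b+1}&\gamma_{b+2}\end{pmatrix}\right]\Lambda,\qquad\Lambda=\operatorname{diag}(1,\rho,\rho,1).$$

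Log-convexity makes both $2\times2$ factors positive semi-definite. The quadratic form at $\dot\pi$ is therefore nonnegative. Averaging over $z_3,\dots,z_N$ gives $\partial_t^2K_\perp\ge0$.

### B.3 Kronecker Generators

Let $\mathbf D=\Sigma^{\otimes n}$ with $\Sigma\succeq0$. Put

$$k(w,t)=(1-w,\ w)\,\Sigma\,(1-t,\ t)^\top,\qquad C=\sigma_{11}+\sigma_{22}-2\sigma_{12}\ge0,\qquad d=\det\Sigma\ge0.$$

With $B(t)=\left(\begin{smallmatrix}1-t&t\\-1&1\end{smallmatrix}\right)$, we have

$$B(w)\Sigma B(t)^\top=\begin{pmatrix}k&\ell(w)\\\ell(t)&C\end{pmatrix},\qquad\ell(w)=Cw+\sigma_{12}-\sigma_{11}.$$

Here $\partial_tk=\ell(w)$ and $\partial_wk=\ell(t)$. Taking determinants gives $Ck=d+\ell(w)\ell(t)$. The swap effects have covariance $2d\,\Sigma^{\otimes N}$, and $\mathbb E\,\mathbf D(S_w,T_t)=k^n$. So Eq. (8) yields

$$K_\perp=d\,k^{n-2},\qquad K_\parallel=nC\,k^{n-1}-(n-1)d\,k^{n-2}.\tag{9}$$

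Now suppose $\sigma_{12}\ge0$. Then $u_0=k(w,w)$ and $u=k(w,t)=u_0+\ell(w)(t-w)$ are nonnegative. We use the identity

$$u^m=u_0^m+mu_0^{m-1}(u-u_0)+(u-u_0)^2h_m,\qquad h_m=\sum_{j=0}^{m-2}(j+1)u_0^ju^{m-2-j},$$

with $h_0=h_1=0$. It gives

$$\Gamma_\perp=\ell(w)^2d\,h_{n-2},\qquad\Gamma_\parallel=\ell(w)^2\big(nC\,h_{n-1}-(n-1)d\,h_{n-2}\big).$$

Comparing coefficients shows $h_{n-1}\ge u_0h_{n-2}$. Also $Cu_0=d+\ell(w)^2\ge d$. Hence $\Gamma_\parallel\ge\Gamma_\perp$, and

$$\Gamma_{\Sigma^{\otimes n}}(w,t)\succeq\ell(w)^2\,d\,h_{n-2}\,\mathbf I\succeq0.\tag{10}$$

### B.4 Uncorrelated Generators

Let $\rho=0$, so that $\mathbb E\,\mathbf D(S_w,T_t)=\sum_j\binom nj\gamma_j^2(wt)^j((1-w)(1-t))^{n-j}$. For $0<w<1$, differentiating in $w$ gives

$$K_\parallel(w,t)=\frac1{n\,w(1-w)}\,\frac{\mathrm d}{\mathrm dt}\,\mathbb E\big[f(X_t)(X_t-nw)\big],$$

where $X_t\sim\operatorname{Bin}(n,t)$ and $f(j)=\gamma_j^2w^j(1-w)^{n-j}$. The sequence $f$ is log-convex, hence convex. Lemma 1 in Appendix D gives $\Gamma_\parallel(w,t)\ge0$. Continuity extends this to $w\in\{0,1\}$.

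### B.5 Proof for Theorem 1

(a) By Sections B.2–B.4, $\Gamma_{\mathbf D}\succeq0$ for every generator of $\mathcal M_n$. By linearity and continuity this holds on all of $\mathcal M_n$. Proposition 2 gives Eq. (5). So any minimizer of $\det\operatorname{Cov}(\phi^w)$ over $w\in[0,1]$ solves problem (3).

Let $\mathbf D\succ0$, $n\ge3$ and $P\ne\delta_\mu$. The map $\phi^\mu$ is onto $\mathbb R^n$, as additive utilities show, so $\operatorname{Cov}(\phi^\mu)\succ0$. On the utility $\mathbb 1[\{1,2,3\}\subseteq S]$, the first coordinate of $\phi^P-\phi^\mu$ is $\int t^2\mathrm dP-\mu^2>0$. This linear map is thus nonzero, and so is its covariance. Adding a nonzero positive semi-definite matrix to a positive definite one strictly increases the determinant. Hence $P$ is not optimal.

(b) Section B.2 gives $\Pi\Gamma_{\mathbf D}\Pi\succeq0$ on $\mathcal L_n$, and Proposition 2 gives the inequality.

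Let $\mathbf D\succ0$ and $n\ge4$. On the utility above, the fourth coordinate of $\phi^P-\phi^\mu$ is zero. So $\psi^P-\psi^\mu$ is a nonzero map when $P\ne\delta_\mu$, and then $V(P)>V(\delta_\mu)$. Next, $V(\delta_w)=(n-1)K_\perp(w,w)$, and

$$\frac{\mathrm d^2}{\mathrm dw^2}K_\perp(w,w)=4\Gamma_\perp(w,w)+\operatorname{Var}\big(\partial_w(\phi_1^w-\phi_2^w)\big).$$

The last variance is positive, because the functional equals $1$ on $\mathbb 1[\{1,3\}\subseteq S]$. This proves strict convexity and uniqueness. The same holds for $G=V/(n-1)$.

(c) For $\Sigma\succ0$ with nonnegative entries and $n\ge4$, we have $d>0$ and $h_{n-2}\ge(n-3)u_0^{n-4}>0$. Also $\ell(w)=C(w-w^*(\Sigma))$ with $C>0$. By Eq. (10), at each $(w,t)$ at least one of the two Kronecker terms contributes a positive definite matrix to $\Gamma$. The other terms contribute positive semi-definite matrices.

So both the sum $\mathbf D_0=\Sigma_1^{\otimes n}+\Sigma_2^{\otimes n}+\mathbf D'$ and $\Gamma_{\mathbf D_0}$ are positive definite, the latter uniformly on the compact square. Both properties persist near $\mathbf D_0$. The proof of (a) uses only these two properties and Proposition 2, which needs no exchangeability. □

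## C Proofs for Theorems 2 and 3

### C.1 Proof for Theorem 2

For $x,y\in[0,1]$, let $A=\sqrt{xy}+\sqrt{(1-x)(1-y)}$ be the Bhattacharyya coefficient. Put $\omega=\sqrt{xy}/A$, with $\omega=\frac12$ if $A=0$. Then $b_r(x)b_r(y)=A^{2N}b_r(\omega)^2$ for every $r$. By the AM–GM inequality,

$$\tfrac12\big(b_r(x)b_{r'}(y)+b_r(y)b_{r'}(x)\big)\ge A^{2N}b_r(\omega)b_{r'}(\omega).$$

Let $\mathcal E(P)=\iint A^{2N}\mathrm dP\,\mathrm dP$. Lemma 2 in Appendix D gives $\mathcal E(P)\ge(L_n+\frac32)^{-1}$. Let $Q$ be the law of $\omega$ under the probability measure $A^{2N}\mathrm dP\,\mathrm dP/\mathcal E(P)$. Integrating the last display gives

$$q_r(P)\,q_{r'}(P)\ge\mathcal E(P)\int b_rb_{r'}\,\mathrm dQ,\qquad\text{with equality if }r=r'.\tag{11}$$

(a) By Eqs. (2) and (4), $V(P)=\sum_{r,r'}M_{rr'}q_r(P)q_{r'}(P)$ for coefficients that do not depend on $P$. Assumption 1 makes every $M_{rr'}$ nonnegative. So Eq. (11) gives

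$$V(P)\ge\mathcal E(P)\int V(\delta_w)\,\mathrm dQ(w)\ge\frac{\min_wV(\delta_w)}{L_n+3/2}.$$

(b) The exchangeable case follows from (a). For the diagonal case, note that

$$\psi^P=\sum_{0<|S|<n}q_{|S|-1}(P)\,v(S)\,\Pi\mathbf 1_S.$$

Indeed, both sides are centered, and by Eq. (2) they have the same coordinate differences. For diagonal $\mathbf D$, only the squares $q_r^2$ enter the covariance. The equality case of Eq. (11) therefore gives

$$\operatorname{Cov}(\psi^P)=\mathcal E(P)\int\operatorname{Cov}(\psi^w)\,\mathrm dQ(w).$$

By Minkowski's determinant inequality, $\det^{1/(n-1)}$ is concave on positive semi-definite operators on $\mathbf 1^\perp$. It is also homogeneous of degree one. Hence $G(P)\ge\mathcal E(P)\min_wG(\delta_w)$.

(c) Take uncorrelated noise with variance $\binom{2N}{2r}/\binom Nr$ on sets of size $r+1$, for $0\le r\le N$. Give $\emptyset$ and $[n]$ variance $1$. Write $x=\sin^2\theta$ and $y=\sin^2\theta'$ with $\theta,\theta'\in[0,\pi/2]$. Then

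$$K_\perp(x,y)=\sum_r\binom{2N}{2r}b_r(x)b_r(y)=\tfrac12\big(\cos^{2N}(\theta-\theta')+\cos^{2N}(\theta+\theta')\big).$$

Thus $\min_wK_\perp(w,w)=\frac12$. Under Beta$(\frac12,\frac12)$, the angle is uniform on $[0,\pi/2]$. So for every $x$,

$$\int K_\perp(x,y)\,\mathrm dP(y)=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^{2N}(\theta-u)\,\mathrm du=\binom{2N}N4^{-N}=\frac1{2L_n}.$$

Since $G(P)=V(P)/(n-1)=\iint K_\perp\,\mathrm dP\,\mathrm dP$, both ratios equal $L_n$. □

### C.2 Proof for Theorem 3

(a) Put $z=(w-w^*)(t-w^*)$. In the notation of Section B.3, $k=d/C+Cz$. Eq. (9), which needs no sign condition, becomes

$$K_\perp=d\,(d/C+Cz)^{n-2},\qquad K_\parallel=(d+nC^2z)(d/C+Cz)^{n-2}.$$

These are polynomials in $z$ with positive coefficients, of degrees $n-2$ and $n-1$. The eigenvalues of $\operatorname{Cov}(\phi^P)$ are their integrals against $P\otimes P$, and the eigenspaces do not depend on $P$. For every $j\ge1$,

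$$\iint z^j\,\mathrm dP\,\mathrm dP=\Big(\int(t-w^*)^j\,\mathrm dP\Big)^2\ge(w^\circ-w^*)^{2j}.$$

This is trivial if $w^*\in[0,1]$. Otherwise $t-w^*$ has constant sign on $[0,1]$, and its modulus is smallest at $w^\circ$. The Loewner inequality follows.

For $n\ge3$, the term $j=2$ occurs in $K_\parallel$, and equality for $j=2$ forces $P=\delta_{w^\circ}$. All eigenvalues are positive, so the determinant has a unique minimizer.

(b) For $J\subseteq[n]$, let $\hat v_J=\partial_J\bar v(\mathbf w)$. Taylor's formula gives

$$v(S)=\sum_J\hat v_J\prod_{i\in J}\big(\mathbb 1[i\in S]-w_i\big).$$

The covariance of $(\hat v_J)_J$ is the Kronecker product of the matrices $B(w_i)\Sigma_iB(w_i)^\top$. Each is positive definite, and each is diagonal by Section B.3. So the $\hat v_J$ are uncorrelated.

Let $X=\nabla\bar v(\mathbf w)$, and let $r$ be the part of the expansion with $|J|\ge2$. Every covariant $\chi$ satisfies $\chi(v)=X+\chi(r)$. If $\chi$ is linear, then $\operatorname{Cov}(\chi(v))=\operatorname{Cov}(X)+\operatorname{Cov}(\chi(r))\succeq\operatorname{Cov}(X)$.

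For general $\chi$, take $v$ Gaussian. Then $X$ and $r$ are independent, so $\chi(v)$ has a bounded density and a well-defined entropy. Moreover $h(\chi(v))\ge h(\chi(v)\mid r)=h(X)$. The Gaussian value of $h(X)$ is the worst-case entropy of the covariant map $v\mapsto X$, which proves the claim. □

## D Lemmas

**Lemma 1.** *Let $n\ge2$ and $0<w<1$, and let $f$ be convex on $\{0,\dots,n\}$. For $X_t\sim\operatorname{Bin}(n,t)$, put*

$$F(t)=\frac1n\,\frac{\mathrm d}{\mathrm dt}\,\mathbb E\big[f(X_t)(X_t-nw)\big].$$

*Then $F(t)\ge F(w)+(t-w)F'(w)$ for all $t\in[0,1]$.*

*Proof.* Differentiating the Bernstein polynomial gives $F(t)=\mathbb E\,\eta(Y_t)$, where $Y_t\sim\operatorname{Bin}(n-1,t)$ and

$$\eta(j)=f(j+1)(j+1-nw)-f(j)(j-nw).$$

If $n=2$ or $f$ is affine, then $F$ is affine. Every convex sequence is an affine sequence plus a nonnegative combination of hinges. So it suffices to treat $n\ge3$ and $f(j)=(j-a)_+$ with an integer $1\le a\le n-1$. In that case

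$$\eta(j)=\big(2(j-a)+c\big)\,\mathbb 1[j\ge a],\qquad c=a+1-nw.$$

Replacing $f(j)$ by $f(n-j)$ and $w$ by $1-w$ turns $F(t)$ into $F(1-t)$. Up to an affine term in $f$, it replaces $a$ by $n-a$, and hence $c$ by $2-c$. We may therefore assume $c\ge1$.

Let $e_j(t)=\Pr(\operatorname{Bin}(n-3,t)=j)$, which is zero for $j$ out of range. Taking second differences of $\eta$,

$$F''(t)=(n-1)(n-2)\big(c\,e_{a-2}(t)+(2-c)\,e_{a-1}(t)\big).$$

If $c\le2$, then $F$ is convex and we are done.

Suppose $c>2$, so that $a-1>nw$ and $a\ge2$. The ratio

$$\frac{e_{a-1}(t)}{e_{a-2}(t)}=\frac{(n-1-a)\,t}{(a-1)(1-t)}$$

is nondecreasing on $(0,1)$, and it is at most $1$ for $t\le w$. So for some $t_0\in[w,1]$, the function $F$ is convex on $[0,t_0]$ and concave on $[t_0,1]$. The claim holds on $[0,t_0]$. By concavity it remains only to check $t=1$.

Put $p_j=\Pr(Y_w=j)$. Since $(n-1)(1-w)\Pr(\operatorname{Bin}(n-2,w)=j)=(n-1-j)p_j$,

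$$F(w)+(1-w)F'(w)=\sum_{j=0}^{n-1}p_j\Big[\eta(j)+(n-1-j)\big(\eta(j+1)-\eta(j)\big)\Big].$$

The bracket equals $\eta(n-1)=F(1)$ for $j\ge a$. It equals $(n-a)c$ for $j=a-1$, and it vanishes for smaller $j$. Hence

$$F(1)-F(w)-(1-w)F'(w)=\eta(n-1)\sum_{j\le a-1}p_j-(n-a)\,c\,p_{a-1}.\tag{12}$$

Because $c>2$, we have $\eta(n-1)\ge2(n-a)$. Also $p_j\le p_{j-1}$ whenever $j\ge nw$. Thus $p_j\ge p_{a-1}$ for $\lfloor nw\rfloor\le j\le a-1$. The number of such indices is $a-\lfloor nw\rfloor\ge c-1\ge c/2$. So the right side of Eq. (12) is nonnegative. □

The last lemma is a bound of the type due to Welch (1974), sharpened for measures on a quarter circle.

**Lemma 2.** *For $N=n-2\ge1$ and every $P\in\mathcal P$,*

$$\iint\Big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\Big)^{2N}\mathrm dP(x)\,\mathrm dP(y)\ge\frac1{L_n+3/2}.$$

*Proof.* Substitute $x=\sin^2\theta$ and regard $P$ as a measure on $[0,\pi/2]$. The integral is $\langle P,P\rangle$ for the bilinear form with kernel $\cos^{2N}(\theta-\theta')$. This kernel is a power of an inner product, so the form is positive semi-definite.

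Put $Z=\int_{-\pi/2}^{\pi/2}\cos^{2N}u\,\mathrm du=\pi/(2L_n)$ and $T(\theta)=\int_\theta^{\pi/2}\cos^{2N}u\,\mathrm du$. For $0\le u\le\frac\pi2-\theta$ we have $0\le\cos(\theta+u)\le\cos\theta\cos u$. Hence $T(\theta)\le\frac Z2\cos^{2N}\theta$.

Let $\lambda$ be Lebesgue measure on $[0,\pi/2]$, and let $m=\lambda+\frac Z2(\delta_0+\delta_{\pi/2})$. For every $\theta\in[0,\pi/2]$,

$$\langle\delta_\theta,m\rangle=Z-T(\theta)-T(\tfrac\pi2-\theta)+\tfrac Z2\cos^{2N}\theta+\tfrac Z2\cos^{2N}(\tfrac\pi2-\theta)\ge Z.$$

Thus $\langle P,m\rangle\ge Z$. On the other hand,

$$\langle\lambda,\lambda\rangle\le\frac{\pi Z}2,\qquad\langle\lambda,\delta_0\rangle=\langle\lambda,\delta_{\pi/2}\rangle=\frac Z2,\qquad\langle\delta_0,\delta_{\pi/2}\rangle=0.$$

These give $\langle m,m\rangle\le\frac{\pi Z}2+Z^2+\frac{Z^2}2=Z^2(L_n+\frac32)$. By the Cauchy–Schwarz inequality, $\langle P,P\rangle\ge\langle P,m\rangle^2/\langle m,m\rangle\ge(L_n+\frac32)^{-1}$. □
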